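# A Short Proof of the 3.224 Bound in Stochastic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic matching, edges exist independently with known probabilities, a probed edge that exists must be matched, and each vertex tolerates a limited number of probes. Baveja et al. (Algorithmica 80:3225–3252, 2018) gave a 3.224-approximation for the weighted problem on general graphs, using an extremal analysis of randomized rounding and numerical verification by computer. We prove their theorem with the slightly better ratio $2e/(e-1)<3.164$, for all nonnegative weights and all positive integer patience values. The algorithm is deterministic and greedy, and it solves no linear program. The analysis is self-contained and can be checked by hand.

**Keywords** Stochastic matching · Approximation algorithms · Greedy algorithms · Dual fitting

## 1 Introduction

Many optimization problems require decisions before the input is fully known. In probing problems, the algorithm knows the distribution of the input and learns the realization piece by piece, through tests that are limited in number and that commit it to their outcome. Stochastic matching is a basic example, introduced by Chen et al. [6] to model kidney exchange and online dating.

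An optimal strategy for such a problem may be an exponentially large decision tree, so one looks for approximations. Let OPT be the largest expected value of any adaptive strategy, efficient or not. For $\rho\ge1$, we call a polynomial-time strategy a *$\rho$-approximation* if its expected value is at least $\mathrm{OPT}/\rho$ on every instance. Our aim is an elementary proof of a known guarantee of this kind.

## 2 Related Work and Main Contributions

An instance consists of a graph $G=(V,E)$, a weight $w_f\ge0$ and a probability $p_f\in[0,1]$ for each edge $f$, and an integer *patience* $t_v\ge1$ for each vertex $v$. Edge $f$ exists with probability $p_f$, independently of the other edges, and only a probe reveals whether it does. An edge may be probed at most once, and only while both endpoints are unmatched. If it exists, it joins the matching. At most $t_v$ edges at $v$ may be probed. The objective is the expected weight of the final matching.

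For unit weights, probing greedily by probability is a 2-approximation [1]. For arbitrary weights on general graphs, Bansal et al. [3] obtained the ratio 4, Adamczyk et al. [2] obtained 3.709, and Baveja et al. [4, Theorem 1] obtained 3.224. We prove the last result in the following stronger form.

**Theorem 1** *Weighted stochastic matching on general graphs, with arbitrary positive integer patience values, has a deterministic approximation algorithm with ratio $2e/(e-1)<3.164$. In particular, it has a 3.224-approximation algorithm.*

The algorithm of [4] solves a linear program (LP), samples edges according to the solution, and probes them in random order. The difficult step is to bound the probability that a vertex is still unmatched and has patience left. This takes a series of perturbation arguments to identify the worst neighborhood, a comparison of Bernoulli sums with Poisson variables, Chernoff bounds for large patience, and computer evaluation of integrals.

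Later work refines the same approach. Brubach et al. [5] obtain $0.382\cdot\mathrm{OPT}$, using the Poisson comparison of [4] and an additional exchange argument. Pollner et al. [15] build on that analysis to obtain $0.395\cdot\mathrm{OPT}$. These guarantees are better than ours, but both require patience at least 2 at every vertex; see [5, Result 1] and [7, footnote 2]. Derakhshan et al. [7] obtain $0.58\cdot\mathrm{OPT}$ on bipartite graphs by rounding a configuration LP.

Our proof never has to estimate the probability that patience runs out. We greedily select at most $t_v$ edges at each vertex $v$, record a *gain* for each selected edge, and probe in reverse order of selection. A union bound shows that the expected weight is at least the total gain (Lemma 2). The greedy rule bounds the LP value by a sum with one term per vertex (Lemma 3), and a one-variable average bounds each term (Lemma 4).

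Several ingredients come from earlier work.

- Raising vertex prices and then unwinding the selected edges in reverse is the local-ratio method for matching, as used by Paz and Schwartzman [14] and analyzed through duality by Ghaffari and Wajc [10].
- For a fixed sequence of edges, our price update and Lemma 2 are essentially the unit-capacity case of the backward recursion of Ma et al. [11] for network revenue management. We prove the lemma by the revenue–utility accounting familiar from prophet inequalities; see [9] and [12, Sect. 3].
- Averaging over random dual solutions is in the spirit of Devanur et al. [8]. The factor $e/(e-1)$ at each vertex parallels the greedy bound of Nemhauser et al. [13].

What is new, to our knowledge, is the use of these prices to select edges greedily under patience constraints, together with the analysis in Lemmas 3 and 4.

Like Theorem 1 of [4], our theorem concerns the total expected weight. We do not reprove the edge-by-edge guarantee for their random-order algorithm, or their separate results on relaxed patience and hypergraphs.

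**Notation** We write $\partial(v)$ for the set of edges at $v$. Edges are denoted by $f$ and $h$, and $e$ is always the base of the natural logarithm. We set
$$C=\frac{e}{e-1}.$$
Since $e<3$, we have $C>3/2$.

## 3 Preliminaries

We use the LP of Bansal et al. [3], but only in the analysis:

$$\text{maximize}\quad \sum_{f\in E}y_fp_fw_f \tag{1}$$

$$\text{subject to}\quad \sum_{f\in\partial(v)}y_fp_f\le1,\qquad \sum_{f\in\partial(v)}y_f\le t_v\quad(v\in V),\qquad 0\le y_f\le1\quad(f\in E). \tag{2}$$

**Lemma 1** [3] *The optimal value of this LP is at least* OPT.

*Proof* Let $y_f$ be the probability that an optimal strategy probes $f$. The decision to probe $f$ is independent of whether $f$ exists, so $f$ is matched with probability $y_fp_f$. Hence (1) equals OPT. In every run, at most one edge at $v$ is matched and at most $t_v$ are probed. Taking expectations gives (2). □

From now on, $y$ is a fixed optimal solution of the LP.

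## 4 Stochastic Matching

The algorithm maintains a list $F$ of selected edges and a *price* $\pi_v$ for each vertex. An edge $f=uv$ is *eligible* if it is not in $F$, and $F$ contains fewer than $t_u$ edges at $u$ and fewer than $t_v$ edges at $v$. The *margin* of $f$ at the current prices is
$$p_f\,(w_f-\pi_u-\pi_v).$$

> **Algorithm 1:** Greedy selection and reverse probing
>
> 1. Start with $F$ empty and all prices equal to 0.
> 2. While some eligible edge has positive margin, choose an eligible edge $f=uv$ of largest margin. Record this margin as its *gain* $g_f$, append $f$ to $F$, and add $g_f$ to both $\pi_u$ and $\pi_v$.
> 3. Go through $F$ from last to first, probing each edge whose endpoints are both still unmatched.

Since $F$ has at most $t_v$ edges at each $v$, the patience constraints hold. The algorithm uses $O(|V|+|E|^2)$ arithmetic operations. On rational inputs the numbers have polynomial length: each gain is at most the largest weight, and because each edge is selected at most once, the product of the input denominators is a common denominator for all gains.

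Set $g_f=0$ for every edge that is never selected. Let ALG be the expected weight of the matching produced.

**Lemma 2** $\mathrm{ALG}\ge\sum_{f\in E}g_f$.

*Proof* For $h,f\in F$, write $h\prec f$ if $h$ shares an endpoint with $f$ and was selected before $f$. When $f$ is selected, the prices of its endpoints include the gain of every such $h$. Thus
$$p_fw_f\ \ge\ g_f+p_f\sum_{h\prec f}g_h .$$
Let $q_f$ be the probability that the algorithm probes $f$, so that it matches $f$ with probability $q_fp_f$. Multiplying by $q_f$ and summing,
$$\mathrm{ALG}=\sum_{f\in F}q_fp_fw_f\ \ge\ \sum_{h\in F}g_h\Big(q_h+\sum_{f:\,h\prec f}q_fp_f\Big).$$
In every run, either $h$ is probed or some $f$ with $h\prec f$ is matched. By the union bound, each expression in parentheses is at least 1. □

It remains to compare the gains with the LP. Call a number $\theta\ge0$ a *threshold for $v$* if fewer than $t_v$ edges at $v$ have gain greater than $\theta$. Define
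$$U_v(\theta)=t_v\theta+\sum_{f\in\partial(v):\ g_f>\theta}\Big(g_f+y_f\big(\tfrac12 g_f-\theta\big)\Big). \tag{3}$$

**Lemma 3** *If $\theta_v$ is a threshold for $v$ for every $v\in V$, then*
$$\sum_{f\in E}y_fp_fw_f\le\sum_{v\in V}U_v(\theta_v).$$

*Proof* Let $H_v=\{f\in\partial(v):g_f>\theta_v\}$ and $\alpha_v=\sum_{f\in H_v}g_f$. For $f\in\partial(v)$, put $c_{f,v}=g_f/2$ if $f\in H_v$, and $c_{f,v}=\theta_v$ otherwise. Fix an edge $f=uv$ and let $\tau=\max\{g_f,\theta_u,\theta_v\}$. We claim that
$$p_f(w_f-\alpha_u-\alpha_v)\ \le\ \tau\ \le\ c_{f,u}+c_{f,v}. \tag{4}$$

For the first inequality, pause Step 2 at the first moment when no eligible edge has margin greater than $\tau$. Since $\tau\ge0$, this happens at the latest when the loop ends. Every edge selected so far has gain greater than $\tau$. So $f$ is not among them, those at $u$ lie in $H_u$, and those at $v$ lie in $H_v$. As $|H_u|<t_u$ and $|H_v|<t_v$, the edge $f$ is eligible, and hence its margin is at most $\tau$. At this moment $\pi_u\le\alpha_u$ and $\pi_v\le\alpha_v$, which gives the inequality.

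For the second inequality, if $g_f$ exceeds both thresholds, then $c_{f,u}+c_{f,v}=g_f=\tau$. Otherwise $\tau$ is one of the thresholds, say $\tau=\theta_u\ge g_f$, and then $c_{f,u}=\tau$.

Now multiply (4) by $y_f$, sum over the edges, and apply (2):
$$
\begin{aligned}
\sum_{f\in E}y_fp_fw_f
&\le\sum_{v\in V}\ \sum_{f\in\partial(v)}y_f\,(p_f\alpha_v+c_{f,v})\\
&\le\sum_{v\in V}\Big(\alpha_v+t_v\theta_v+\sum_{f\in H_v}y_f\big(\tfrac12g_f-\theta_v\big)\Big)
=\sum_{v\in V}U_v(\theta_v).\qquad\square
\end{aligned}
$$

The thresholds can be chosen separately at each vertex. We find a good one by averaging.

**Lemma 4** *Every vertex $v$ has a threshold $\theta$ with $U_v(\theta)\le C\sum_{f\in\partial(v)}g_f$.*

*Proof* If fewer than $t_v$ edges at $v$ were selected, then 0 is a threshold, and $U_v(0)\le\frac32\sum_{f\in\partial(v)}g_f$ suffices.

Otherwise exactly $t_v$ edges at $v$ were selected. Then $U_v(\theta)$ is the sum, over these edges, of
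$$T_f(\theta)=\theta+\mathbf 1[\theta<g_f]\Big(g_f+y_f\big(\tfrac12g_f-\theta\big)\Big).$$
The claim is unchanged if the gains and $\theta$ are scaled together, so assume that the smallest of these $t_v$ gains is 1. Every $\theta\ge1$ is then a threshold.

Draw $\theta$ from $[1,e]$ with density $C/\theta^2$. For $1\le x\le e$,
$$\Pr[\theta<x]=C\Big(1-\frac1x\Big),\qquad \mathbb E\big[\theta\,\mathbf 1[\theta<x]\big]=C\ln x. \tag{5}$$
Taking $x=e$ shows that the total probability is 1 and that $\mathbb E[\theta]=C$. It is enough to prove $\mathbb E[T_f(\theta)]\le Cg_f$ for each of the $t_v$ edges.

- If $1\le g_f\le e$, concavity of the logarithm gives $\ln g_f\ge\frac{g_f-1}{e-1}\ge\frac{g_f-1}{2}$. By (5),
$$\mathbb E[T_f(\theta)]=Cg_f+Cy_f\Big(\frac{g_f-1}{2}-\ln g_f\Big)\le Cg_f .$$
- If $g_f>e$, the indicator is always 1. Since $C=(C-1)e<(C-1)g_f$ and $\frac32<C$,
$$\mathbb E[T_f(\theta)]=(1-y_f)(C+g_f)+y_f\cdot\tfrac32g_f\le Cg_f .$$

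Thus $\mathbb E[U_v(\theta)]\le C\sum_{f\in\partial(v)}g_f$, and some $\theta\in[1,e]$ satisfies the same bound. □

*Proof of Theorem 1* Choose each $\theta_v$ by Lemma 4. Applying Lemmas 1, 3, 4 and 2 in that order,
$$\mathrm{OPT}\le\sum_{f\in E}y_fp_fw_f\le\sum_{v\in V}U_v(\theta_v)\le C\sum_{v\in V}\sum_{f\in\partial(v)}g_f=2C\sum_{f\in E}g_f\le\frac{2e}{e-1}\,\mathrm{ALG}.\qquad\square$$

## 5 Conclusion

Greedy selection with vertex prices, followed by probing in reverse order, achieves the ratio $2e/(e-1)$ for weighted stochastic matching on general graphs. The guarantee holds against the standard LP and for every patience value, and the probing order is fixed before the first probe.

We have not determined whether this ratio is tight for Algorithm 1. It would also be interesting to know whether an equally short argument can reach the stronger guarantees that [5, 15] obtain when every patience is at least 2.
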